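\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}\mathrm{ar}}
\newcommand{\D}{\boldsymbol{D}}
\newcommand{\dd}{\boldsymbol{d}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\av}{\boldsymbol{a}}
\newcommand{\ev}{\boldsymbol{e}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
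\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}

\title{A Sharp Threshold for the Asymptotic Tail Optimality of Blocking under Unequal Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the difference-in-means estimator of the sample average effect in a two-arm experiment with allocation ratio $k:1$, where all subjects have the same chance of treatment. Performance is the $q$-quantile of the squared error over assignment and noise jointly, the \emph{simultaneous tail criterion} of Kapelner, Krieger and Azriel. We assume independent noise with bounded fourth moments and nonvanishing average variance. Mean responses are either known or linear in a fixed number of bounded, nondegenerate features. We find the asymptotic optimum over all designs. Fine blocking, which includes pairwise matching, attains it if and only if a heteroskedasticity index, which ranges from $1$ to $k$, is asymptotically at most an explicit constant $K_q$. At $q=.95$, blocking is therefore optimal for every noise distribution exactly when $k\le K_{.95}\approx2.12$. Past the threshold, a design that uses the noise variances does strictly better, with no bias and the same asymptotic mean squared error. We find the largest possible factor of improvement, which is asymptotic to $k$. When the variances are unknown and $k>1$, blocking is asymptotically admissible if and only if $q\ge\Prob(\chi^2_1\le3)\approx.917$.
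\end{abstract}

\noindent{\it Keywords:} experimental design, blocking, pairwise matching, unequal allocation, tail criterion, admissibility

\section{Background}\label{sec:intro}

An experimenter has $N$ subjects, whose covariates are known in advance, and must divide them between a treatment arm $T$ and a control arm $C$. The arm sizes are fixed, with $k$ controls for each treated subject. A division of the subjects is an \emph{allocation}. A \emph{design} is a distribution on allocations that gives every subject the same chance of treatment. Once the responses are in, the sample average treatment effect is estimated by the difference between the two arm means.

\citet{KKA2024} proposed to judge a design by a high quantile of the squared error, taken over the allocation and the response noise simultaneously. For $k=1$ and a two-moment approximation to this quantile, they concluded that pairwise matching is asymptotically the best block design. They left open both the comparison with other designs and the case of unequal allocation.

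We determine how far their conclusion extends. We treat the exact quantile, all designs and every fixed $k$, for independent noise and mean responses that are known or linear in known features. The conclusion holds up to an explicit threshold and fails beyond it. We first review what is known and then explain where the threshold comes from.

\subsection{Earlier Optimality Results}

A block design groups similar subjects and treats the same fraction of each group. Pairwise matching \citep[PM,][]{Greevy2004} is the case of blocks of two. Most of the theory behind these designs concerns mean squared error (MSE). \citet{Kallus2018} obtains PM as a minimax design for Lipschitz responses, and \citet{Bai2022} shows that a suitable pairing is optimal among stratified designs. \citet{Cytrynbaum2026} studies the limits on variance reduction when there are many covariates.

For population parameters there are also efficiency bounds \citep{Armstrong2022}. \citet{BLST2023} prove a convolution theorem for regular estimators at any fixed treatment probability, under a further high-level condition on the assignment mechanism. They show that fine stratification attains their bound.

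Tail criteria for this problem were introduced by \citet{Kapelner2021}. The closest work on unequal allocation is \citet{AKK2022}, whose class of designs we adopt. They first average the squared error over allocations, and then approximate a quantile of that average over the noise. Under that criterion they find blocking to be asymptotically optimal for equal and unequal allocation alike. None of these results suggests that the optimality of blocking should depend on the allocation ratio.

\subsection{The Tradeoff Between Typical and Rare Allocations}

When $k>1$, a subject's noise counts for more in the small arm than in the large one. The variance of the error, given the allocation, then depends on who is in the small arm. Equal treatment probabilities fix the mean of this conditional variance, but the design can still choose its distribution.

For example, let $k=19$, let the mean responses be constant, and suppose that one subject in twenty carries all the noise. Blocking sends about a twentieth of the noisy subjects to the small arm in nearly every experiment. A second design sends all of them with probability $1/20$, and otherwise samples the small arm from the other subjects. Both designs are unbiased and they have the same MSE. Yet in large samples the 95th percentile of the squared error is almost ten times smaller under the second.

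We show that lotteries of this kind are asymptotically the only way to beat blocking (Theorem~\ref{thm:reduction}). We then determine when they succeed (Theorem~\ref{thm:threshold}), how much they can gain (Theorem~\ref{thm:gain}), and when they can dominate blocking with no knowledge of the variances (Theorem~\ref{thm:admissible}). We also correct a constant in \citet{KKA2024}.

Several of our tools are borrowed. A Gaussian tail probability is first convex and then concave in the variance. Communication theory uses this fact to choose random power levels \citep{Azizoglu1996,Loyka2013}, and the level $.917$ also appears in work on the $t$-test for Gaussian scale mixtures \citep{Bakirov2006}. Optimizing a lottery with a given mean by an envelope argument is familiar from \citet{Kamenica2011}. Our rounding step is a variant of the cube method of \citet{Deville2004}. The contribution here is the lower bound over all designs and the characterizations that follow from it.

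Section~\ref{sec:setup} gives the model and Section~\ref{sec:analysis} the results. Section~\ref{sec:numbers} evaluates the constants, and Section~\ref{sec:discussion} discusses the limits of the analysis. The proofs are in the Supplementary Material.

\section{Problem Setup}\label{sec:setup}

Fix a rational treatment fraction $\pi\in(0,1/2]$ and put $k:=(1-\pi)/\pi$. Limits are taken as $N\to\infty$ with $\pi N$ an integer, and the subjects may change with $N$. A design is a random vector $\D\in\{0,1\}^N$, independent of the potential outcomes, such that
\begin{equation}\label{eq:design}
\one^\top\D=\pi N\quad\text{and}\quad\E[\D]=\pi\one .
\end{equation}
Here $D_i=1$ means that subject $i$ is treated. The estimand is $\tau:=N^{-1}\sum_i(Y_{T,i}-Y_{C,i})$, and $\hat\tau$ is the difference between the observed arm means. Write
\[
\frac{Y_{T,i}}{2\pi}+\frac{Y_{C,i}}{2(1-\pi)}=\mu_i+Z_i,\qquad \E[Z_i]=0,\qquad\rho_i:=\Var[Z_i],\qquad\bar\rho:=\frac1N\sum_i\rho_i .
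\]
Collecting the coefficients of $Y_{T,i}$ and $Y_{C,i}$ gives
\begin{equation}\label{eq:error}
\hat\tau-\tau=\frac2N\sum_{i=1}^N(D_i-\pi)(\mu_i+Z_i),
\end{equation}
so every design is unbiased. We assume the following throughout, with constants $C_Z,C_X$ that do not depend on $N$.

\begin{assumption}\label{ass:noise}
The $Z_i$ are independent, $\E[Z_i^4]\le C_Z$ for all $i$, and $\bar\rho\ge1/C_Z$.
\end{assumption}

\begin{assumption}\label{ass:mean}
We have $\bmu=\beta_0\one+\X\bbeta$ with $\bbeta\in\cB$. Here $\X$ is a known $N\times p$ matrix with $p$ fixed, centered columns and entries bounded by $C_X$ in absolute value. The eigenvalues of $\X^\top\X/N$ are at least $1/C_X$. Either $\cB=[-1,1]^p$, or $p=1$ and $\cB=\{1\}$.
\end{assumption}

The first choice of $\cB$ describes unknown coefficients. The columns of $\X$ may be covariates, transformations of them or stratum indicators, and $p=0$ is allowed. The second choice, with $\X=\bmu-\bar\mu\one$, is the \emph{known-mean case}. It covers nonlinear models of any response type and gives the competing designs full knowledge of $\bmu$.

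A block design treats a uniformly chosen fraction $\pi$ of each block, independently across blocks. Let $\x_i$ be the $i$th row of $\X$ and $\bar\x_B$ the mean over block $B$. We call a sequence of block designs \emph{fine} if
\[
\frac1N\sum_B\sum_{i\in B}\|\x_i-\bar\x_B\|^2\to0 .
\]
For pairs in the known-mean case, this is the matching condition of \citet[Assumption 3.5]{KKA2024}. Fine blockings always exist. Cut the feature space into $o(N)$ cells of vanishing diameter, form blocks of a fixed size within cells, and group the $o(N)$ leftover subjects arbitrarily.

We measure error on the scale
\[
\cE:=\frac{\hat\tau-\tau}{\sigma_N},\qquad\sigma_N^2:=\frac{4\pi(1-\pi)\bar\rho}{N}.
\]
By Equation~\ref{eq:error}, $\Var[\cE\mid\D]=v(\D)$, where for $\dd\in[0,1]^N$
\begin{equation}\label{eq:v}
v(\dd):=\frac1k+\Big(k-\frac1k\Big)\frac{\brho^\top\dd}{\brho^\top\one}
=1+\Big(k-\frac1k\Big)\frac{\brho^\top(\dd-\pi\one)}{\brho^\top\one}.
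\end{equation}
Thus $v(\D)$ lies in $[1/k,k]$ and has mean one under every design.

\section{Analyzing Designs}\label{sec:analysis}

\subsection{Approximate Simultaneous Quantile Criterion}

The criterion analyzed by \citet{KKA2024} is, after scaling, $\E[\cE^2]+c_q\sqrt{\Var[\cE^2]}$. This approximation shows no threshold.

\begin{proposition}\label{prop:approx}
Under Assumptions~\ref{ass:noise} and \ref{ass:mean}, every design has $\E[\cE^2]\ge1$ and $\Var[\cE^2]\ge2-O(1/N)$. Under fine blocking, uniformly in $\bbeta\in\cB$, these two quantities tend to $1$ and $2$, and $\cE^2$ tends in distribution to $\chi_1^2$.
\end{proposition}

Section~\ref{app:approx} gives the proof. For every $k$ and every $c_q\ge0$, fine blocking therefore asymptotically minimizes the approximate criterion among all designs.

With $k=1$, $N=2n$ and $\bar\rho$ convergent, the proposition gives $n^2\Var[(\hat\tau-\tau)^2]\to\bar\rho^2/2$ for PM. Theorem 3.2 of \citet{KKA2024} states $\bar\rho^2/8$. The discrepancy arises in their Section A.3, where the cross terms carry a coefficient $2$ whose square is omitted from the conditional variance. The corrected value equals their value for the perfect-balance design, so those two designs tie to first order. Their conclusion that PM is optimal among block designs remains valid.

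\subsection{Exact Simultaneous Quantile Criterion}

Fix $q\in(0,1)$. Our criterion is
\[
T_q(\D):=\sup_{\bbeta\in\cB}\ \inf\{t:\Prob(\cE^2\le t)\ge q\},
\]
where the probability is over both the allocation and the noise. Let $T_q^*$ be its infimum over all designs satisfying Equation~\ref{eq:design}. The designs in this infimum may depend on the noise distribution.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put $z:=\Phi^{-1}((1+q)/2)$. By Proposition~\ref{prop:approx}, fine blocking has $T_q\to z^2$. It is \emph{asymptotically optimal} if $T_q^*\to z^2$ as well.

\subsubsection{Every Design Reduces to a Lottery}

Consider the vectors of treatment probabilities that balance the features exactly,
\[
\cP:=\{\dd\in[0,1]^N:\ \one^\top\dd=\pi N,\ \X^\top\dd=\zero\}.
\]
A \emph{lottery} is a random element $\dd$ of $\cP$ with finitely many values and mean $\pi\one$. Put
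\[
h_t(v):=2\Phi\big(-\sqrt{t/v}\big),
\]
the probability that the square of a $\mathcal N(0,v)$ variable exceeds $t$. The \emph{value} $t_q(\dd)$ of a lottery is the solution $t$ of $\E[h_t(v(\dd))]=1-q$. Let $t_q^*$ be the infimum of the values. Section~\ref{app:reduction} proves the following.

\begin{theorem}\label{thm:reduction}
Under Assumptions~\ref{ass:noise} and \ref{ass:mean}, there is a constant $C=C(\pi,q,p,C_Z,C_X)$ such that, for $N\ge C$:
\begin{enumerate}
\item[(a)] every lottery $\dd$ yields a design $\D$ with $|T_q(\D)-t_q(\dd)|\le CN^{-1/3}$ and $\E[\cE^2]\le1+C/N$;
\item[(b)] every design $\D$ yields a lottery $\dd$ with $T_q(\D)\ge t_q(\dd)-CN^{-1/6}$.
\end{enumerate}
Neither construction uses the noise distribution. In particular, $|T_q^*-t_q^*|\le CN^{-1/6}$.
\end{theorem}

The design in (a) draws $\dd$ and then rounds it at random to a nearly balanced allocation. Given the variances, a lottery of value $t_q^*+o(1)$ can be found by linear programs of size polynomial in $N$ (Section~\ref{app:lp}). This gives an asymptotically optimal design for every $k$ and $q$.

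\subsubsection{Blocking is Optimal Up to a Sharp Threshold}

Whether blocking can be beaten depends on the subjects through one number, the largest conditional variance compatible with balance:
\[
\Lambda_N:=\max_{\dd\in\cP}v(\dd)\in[1,k].
\]
By linear programming duality,
\begin{equation}\label{eq:dual}
\Lambda_N=1+\frac{k-1/k}{N\bar\rho}\ \min_{\gamma_0,\bgamma}\sum_{i=1}^N\big[(1-\pi)r_i^++\pi r_i^-\big],\qquad r_i:=\rho_i-\gamma_0-\x_i\bgamma .
\end{equation}
The minimum is the loss of the $(1-\pi)$-quantile regression \citep{Koenker1978} of the variances on the features. So $\Lambda_N$ measures the heteroskedasticity that the mean model does not explain.

The critical value of this index depends only on $q$. Let
\[
q_0:=\Prob(\chi_1^2\le3)\approx.9167 .
\]
For $q\le q_0$ put $K_q:=1$. For $q>q_0$ let $K_q$ be the unique solution $K>1$ of
\begin{equation}\label{eq:K}
2\Phi\big(-z/\sqrt K\big)=1-q+z\phi(z)(K-1).
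\end{equation}
On $(q_0,1)$, $K_q$ increases continuously from $1$ to $\infty$ (Lemma~\ref{lem:shape}). Our main result is proved in Section~\ref{app:threshold}.

\begin{theorem}\label{thm:threshold}
Under Assumptions~\ref{ass:noise} and \ref{ass:mean}, fine blocking is asymptotically optimal among all designs if and only if
\[
\limsup_{N\to\infty}\Lambda_N\le K_q .
\]
For any given features, it is asymptotically optimal for all noise satisfying Assumption~\ref{ass:noise} if and only if $k\le K_q$.
\end{theorem}

For $k=1$ the theorem extends the optimality of PM to all designs and every exact quantile. Since $K_{.95}\approx2.12$, the guarantee at the 95th percentile holds for $2:1$ allocation and fails for $3:1$.

The five response types of \citet{KKA2024} behave alike under equal allocation, but they now separate. In their models the potential outcomes are independent, with linear predictors $\eta_i\pm\beta_T$. Continuous responses are normal with identity link and constant variance. Incidence and proportion responses are Bernoulli and fixed-precision beta, with logit link. Count and survival responses are Poisson and fixed-shape Weibull, with log link.

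\begin{corollary}\label{cor:types}
Consider these models in the known-mean case, with $\beta_T$ fixed and bounded predictors $\eta_i$ whose empirical variance is bounded away from zero.
\begin{enumerate}
\item[(a)] For continuous and count responses, fine blocking is asymptotically optimal for every $k$ and $q$.
\item[(b)] For each of the incidence, proportion and survival responses, fine blocking is asymptotically optimal for all such predictors if and only if $k\le K_q$.
\end{enumerate}
\end{corollary}

A count has variance proportional to its mean, so balancing the means also balances the variances. The details are in Section~\ref{app:types}.

\subsubsection{Two-Point Lotteries Attain the Largest Improvement}

Let $\dd^+$ maximize $v$ over $\cP$. By Equation~\ref{eq:dual} and complementary slackness, it treats the subjects whose variances lie above the fitted regression quantile and none of those below it. For $0\le\lambda\le\pi$, draw
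\begin{equation}\label{eq:twopoint}
\dd^+\ \text{with probability }\lambda,\qquad
\dd^-:=\frac{\pi\one-\lambda\dd^+}{1-\lambda}\ \text{with probability }1-\lambda .
\end{equation}
The entries of $\dd^-$ lie in $[0,\pi/(1-\pi)]$, so this is a lottery. For $1\le L\le k$, define
\begin{equation}\label{eq:F}
F_t(\lambda,L):=\lambda h_t(L)+(1-\lambda)\,h_t\Big(\frac{1-\lambda L}{1-\lambda}\Big).
\end{equation}
Let $\theta(\lambda,L)$ be the solution $t$ of $F_t(\lambda,L)=1-q$, and put $\theta(L):=\min_{0\le\lambda\le\pi}\theta(\lambda,L)$. The lottery in Equation~\ref{eq:twopoint} has value $\theta(\lambda,\Lambda_N)$. Section~\ref{app:gain} proves the next result.

\begin{theorem}\label{thm:gain}
Suppose Assumptions~\ref{ass:noise} and \ref{ass:mean} hold.
\begin{enumerate}
\item[(a)] We have $t_q^*\le\theta(\Lambda_N)$. Equality holds if the minimum defining $\theta(\Lambda_N)$ is attained at some $\lambda<\pi$, or if $\Lambda_N=k$.
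\item[(b)] Every sequence of designs has $\liminf T_q(\D)\ge\theta(k)$. For any given features, there is Gaussian noise for which $T_q^*\to\theta(k)$. Hence the largest asymptotic factor by which fine blocking can be improved is
\[
G(k,q):=z^2/\theta(k).
\]
\item[(c)] We have $1\le G(k,q)\le k$, and $G(k,q)=1$ if and only if $k\le K_q$. For fixed $q$, $G(k,q)/k\to1$ as $k\to\infty$.
\end{enumerate}
\end{theorem}

The example in (b) gives some subjects zero variance. Since $\theta$ is continuous, small positive variances give a factor arbitrarily close to $G(k,q)$.

\subsubsection{Blocking is Inadmissible Exactly Below the Level $q_0$}

The two-point lottery uses the variances. Suppose now that the design must be chosen without them, and fix the features. A sequence of designs \emph{dominates} fine blocking if $\limsup T_q(\D)\le z^2$ for all noise satisfying Assumption~\ref{ass:noise}, with any constant $C_Z$, and $\liminf T_q(\D)<z^2$ for some such noise. Fine blocking is \emph{asymptotically admissible} if no sequence dominates it.

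\begin{theorem}\label{thm:admissible}
Let $k>1$ and suppose Assumption~\ref{ass:mean} holds. Fine blocking is asymptotically admissible if and only if $q\ge q_0$.

For $q<q_0$, take any $\av\in[-1,1]^N$ orthogonal to $\one$ and to the columns of $\X$, and put $\epsilon:=\min\{\pi,(1-z^2/3)/k\}$. Apply Theorem~\ref{thm:reduction}(a) to the lottery $\pi\one\pm\epsilon\av$, with a fair random sign. For all noise satisfying Assumption~\ref{ass:noise}, the resulting designs have $\limsup T_q(\D)\le z^2$. The inequality is strict whenever $\liminf|\av^\top\brho|/N>0$.
\end{theorem}

The vector $\av$ is a guess at a direction in which the variances differ, such as a rescaled residual of a squared covariate. At the 90th percentile, a wrong guess costs nothing asymptotically, and a guess with nonvanishing correlation of either sign gives a strict gain. At the 95th percentile no design has such a guarantee. The proof is in Section~\ref{app:admissible}.

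\subsubsection{PM Has a Threshold When the Estimand is the Expected Effect}

The same phenomenon occurs under equal allocation if the target is $\E[\tau]$, the average effect given the covariates. Let $Z_{T,i},Z_{C,i}$ be the centered potential outcomes, with variances $\rho_{T,i},\rho_{C,i}$. Put
\[
\tilde v(\dd):=\frac{2\sum_i[d_i\rho_{T,i}+(1-d_i)\rho_{C,i}]}{\sum_i(\rho_{T,i}+\rho_{C,i})},\qquad\tilde\Lambda_N:=\max_{\dd\in\cP}\tilde v(\dd).
\]

\begin{corollary}\label{cor:pm}
Let $k=1$ and suppose Assumption~\ref{ass:mean} holds. Suppose the pairs $(Z_{T,i},Z_{C,i})$ are independent across subjects, with fourth moments bounded and variances bounded away from zero. For the $q$-quantile of $(\hat\tau-\E[\tau])^2$, maximized over $\cB$, fine PM is asymptotically optimal among all designs if and only if $\limsup\tilde\Lambda_N\le K_q$. It is so for all such noise if and only if $K_q\ge2$.
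\end{corollary}

The proof is in Section~\ref{app:pm}. The equation $K_q=2$ has the solution $q\approx.948$. For this estimand, the guarantee for PM thus holds narrowly at the 95th percentile and fails at the 90th.

\section{Numerical Illustrations}\label{sec:numbers}

The numbers in this section are rounded evaluations of the limiting formulas. They do not come from simulation, and no proof relies on them.

\subsection{Locating the Threshold}

Table~\ref{tab:K} solves Equation~\ref{eq:K}. The higher the quantile, the wider the range of allocation ratios for which blocking is optimal.

\begin{table}[ht]
\centering
\begin{tabular}{c|cccc}
$q$ & $\le q_0$ & $.95$ & $.975$ & $.99$\\ \hline
$K_q$ & $1$ & $2.12$ & $5.04$ & $13.9$
\end{tabular}
\caption{The critical value $K_q$ in Theorem~\ref{thm:threshold}.}
\label{tab:K}
\end{table}

A standard model can cross the threshold. Take an incidence response with $\beta_T=0$ and predictors equally spaced on $[-10,10]$, the covariate range used for incidence in the simulations of \citet{KKA2024}. Let $k=3$. By the symmetry of the logistic function, treating the middle quarter of the subjects balances the means. That quarter carries a limiting share $\tanh(1.25)/\tanh(5)\approx.848$ of the variance. Equation~\ref{eq:v} gives $\liminf\Lambda_N>2.59$, which exceeds $K_{.95}$.

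\subsection{Measuring the Improvement}

Table~\ref{tab:G} evaluates Theorem~\ref{thm:gain} at $q=.95$, where blocking has the limiting value $z^2\approx3.84$. The gain is slight just past the threshold. It is substantial when the small arm holds a tenth of the subjects, and large when it holds a twentieth or less.

\begin{table}[ht]
\centering
\begin{tabular}{l|cccccc}
Allocation ratio $k$ & $2$ & $3$ & $4$ & $9$ & $19$ & $99$\\ \hline
Optimal $\lambda$ & $0$ & $.07$ & $.09$ & $.08$ & $.05$ & $.01$\\
Optimal value $\theta(k)$ & $3.84$ & $3.81$ & $3.70$ & $2.62$ & $.397$ & $.042$\\
Improvement $G(k,.95)$ & $1$ & $1.01$ & $1.04$ & $1.47$ & $9.7$ & $91$
\end{tabular}
\caption{The largest asymptotic improvement over fine blocking at the 95th percentile.}
\label{tab:G}
\end{table}

\section{Discussion}\label{sec:discussion}

The simultaneous tail criterion was motivated by the fact that an experiment uses only one allocation. Under unequal allocation, this fact changes which design is best. The criterion responds to the whole distribution of the conditional variance. Blocking makes that variance nearly constant, and within our model this is optimal exactly when the index $\Lambda_N$ is asymptotically at most $K_q$. The two-moment approximation misses the threshold because it penalizes all variation in the conditional variance.

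For the experimenter, the results support blocking at ratios up to $2:1$ and levels of 95\% or more. Past the threshold, the gain has a price. The optimal design has the same asymptotic MSE as blocking, so lowering one quantile must raise others. An experimenter who minimizes an expected convex function of the squared error gains nothing from a lottery in the Gaussian limit, by Jensen's inequality.

The improving designs also rely on Assumption~\ref{ass:mean}. They deliberately unbalance the variances, so they are exposed to any omitted part of the mean that is correlated with the variances. Equation~\ref{eq:dual} quantifies the cost of protection, since adding features can only lower $\Lambda_N$.

We have held $p$, $k$ and $q$ fixed as $N$ grows, and we do not claim that the rates in Theorem~\ref{thm:reduction} are sharp. When neither condition of Theorem~\ref{thm:gain}(a) holds, we obtain the optimal lottery from a linear program but have no closed form. Regression-adjusted estimators and experiments with more than two arms remain to be studied.

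\appendix
\pagebreak
\begin{center}
{\Large Supplementary Material}
\end{center}

\section{Technical Proofs}

Below, $C$ denotes a positive constant that depends only on $\pi,q,p,C_Z,C_X$ and may change from line to line. The variable $\xi$ is standard normal and independent of everything else.

\subsection{Preliminary Computations}\label{app:prelim}

Put $s_N^2:=N\pi(1-\pi)\bar\rho$. Since $\rho_i\le C_Z^{1/2}$ and $\bar\rho\ge1/C_Z$, the number $s_N$ is of exact order $\sqrt N$, and the coefficient of each $d_i$ in $v(\dd)$ is at most $C/N$. Equation~\ref{eq:error} becomes
\[
\cE=b+\frac1{s_N}\sum_i(D_i-\pi)Z_i,\qquad b:=\frac{\bbeta^\top\X^\top\D}{s_N}.
\]
Given $\D$, the second term is a sum of independent centered variables. Its variance is $v(\D)\ge1/k$, and the third absolute moments of its summands add up to at most $CN^{-1/2}$. The Berry--Esseen theorem gives, for every design and every $\bbeta$,
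\begin{equation}\label{eq:BE}
\sup_{t>0}\Big|\Prob(\cE^2>t)-\Prob\Big(\big(b+\sqrt{v(\D)}\,\xi\big)^2>t\Big)\Big|\le CN^{-1/2}.
\end{equation}

Every lottery has $t_q(\dd)\in[z^2/k,kz^2]$, because $v\in[1/k,k]$. Let $I:=[z^2/(2k),2kz^2]$. For $t\in I$ and $v\in[1/k,k]$, compactness gives $|\partial_vh_t(v)|\le C$ and $1/C\le-\partial_th_t(v)\le C$. By the mean value theorem, for every lottery and every $t\in I$,
\begin{equation}\label{eq:invert}
\E[h_t(v(\dd))]-(1-q)=c\,\big(t_q(\dd)-t\big)\quad\text{for some }c\in[1/C,C].
\end{equation}
We use this to turn bounds on tail probabilities into bounds on quantiles.

For $u,y>0$, define the gap between $h_{u^2}$ and its tangent at $1$,
\[
g_u(y):=2\Phi(-u/\sqrt y)-2\Phi(-u)-u\phi(u)(y-1).
\]
Since $\E[v(\dd)]=1$, every lottery satisfies
\begin{equation}\label{eq:gap}
\E[h_{z^2}(v(\dd))]=1-q+\E[g_z(v(\dd))].
\end{equation}

\begin{lemma}\label{lem:shape}
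The function $h_t$ is strictly convex on $(0,t/3]$ and strictly concave on $[t/3,\infty)$. If $u\le\sqrt3$, then $g_u<0$ on $(1,\infty)$. If $u>\sqrt3$, then $g_u$ has a unique zero $K(u)>1$, is positive on $(0,K(u))\setminus\{1\}$, and is negative on $(K(u),\infty)$. On $(\sqrt3,\infty)$, the function $K$ is continuous and strictly increasing from $1$ to $\infty$.
\end{lemma}

\begin{proof}
We have $h_t'(v)=\sqrt t\,v^{-3/2}\phi(\sqrt{t/v})$, so
\[
h_t''(v)=h_t'(v)\,\frac{t-3v}{2v^2}.
\]
This proves the first claim. Also $g_u(1)=g_u'(1)=0$, and $g_u(y)\to-\infty$ as $y\to\infty$.

If $u\le\sqrt3$, then $g_u$ is strictly concave on $[1,\infty)$ and hence negative on $(1,\infty)$. If $u>\sqrt3$, strict convexity makes $g_u$ positive on $(0,u^2/3]\setminus\{1\}$. Strict concavity then gives exactly one zero $K(u)>u^2/3$, at which $g_u'<0$.

Direct differentiation gives
\[
\partial_ug_u(y)=-\frac{2y}{u}\,g_u'(y)+(u^2-3)\phi(u)(y-1),
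\]
which is positive at $y=K(u)$. By the implicit function theorem, $K$ is differentiable with $K'>0$. It tends to infinity because $K(u)>u^2/3$. It tends to $1$ as $u\downarrow\sqrt3$ because $g_{\sqrt3}(y)<0$ for every $y>1$.
\end{proof}

Note that $q>q_0$ if and only if $z>\sqrt3$, and then $K_q=K(z)$.

Finally, we differentiate Equation~\ref{eq:F}. Put $v_-:=(1-\lambda L)/(1-\lambda)\in[1/k,1]$ and $u:=\sqrt{t/v_-}$. Since $\partial_\lambda v_-=(v_--L)/(1-\lambda)$,
\begin{equation}\label{eq:Fprime}
\partial_\lambda F_t(\lambda,L)=h_t(L)-h_t(v_-)-h_t'(v_-)(L-v_-)=g_u(L/v_-).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:approx}}\label{app:approx}

Write $v=v(\D)$. We have $\E[\cE^2]=\E[b^2]+\E[v]=\E[b^2]+1$. The third and fourth cumulants of $\cE$ given $\D$ satisfy $|\kappa_3|\le CN^{-1/2}$ and $|\kappa_4|\le C/N$. Therefore
\begin{equation}\label{eq:condvar}
\Var[\cE^2\mid\D]=2v^2+\kappa_4+4b\kappa_3+4b^2v\ \ge\ 2v^2+\kappa_4-\frac{\kappa_3^2}{v}\ \ge\ 2v^2-\frac CN .
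\end{equation}
Taking expectations and using $\E[v^2]\ge1$ gives the variance bound.

Now take a block design and a vector $\av$, and put $S_B:=\sum_{i\in B}(a_i-\bar a_B)^2$. Block $B$ contributes $\sum_{i\in B}D_i(a_i-\bar a_B)$ to $\av^\top(\D-\pi\one)$. The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement \citep[Theorem 4]{Hoeffding1963}. So this centered contribution has second moment at most $\pi S_B$ and fourth moment at most $(\pi+3\pi^2)S_B^2$. By independence across blocks,
\[
\E\big[(\av^\top(\D-\pi\one))^4\big]\le3\Big(\sum_BS_B\Big)^2 .
\]
Under fine blocking, $\av=\X\bbeta$ gives $\E[b^4]\to0$ uniformly on $\cB$. The choice $\av=\brho$ gives $\E[(v-1)^4]\le C/N^2$. Hence $\E[\cE^2]\to1$, and Equation~\ref{eq:condvar} gives
\[
\Var[\cE^2]=\E\big[\Var[\cE^2\mid\D]\big]+\Var[b^2+v]\to2 .
\]
Equation~\ref{eq:BE} gives the limiting distribution. \qed

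\subsection{Proof of Theorem~\ref{thm:reduction}}\label{app:reduction}

\begin{lemma}\label{lem:round}
For each fixed $\dd\in\cP$ there is a random $\D\in\{0,1\}^N$, constructed from $\dd$ and $\X$ alone, such that $\E[\D]=\dd$, $\one^\top\D=\pi N$, $\|\X^\top\D\|_\infty\le(p+1)C_X$, and
\[
\E|\av^\top(\D-\dd)|\le CN^{2/3}\quad\text{for every }\av\in[-1,1]^N.
\]
\end{lemma}

\begin{proof}
Given $\y\in[0,1]^N$ and an index set $S$, consider the points of $[0,1]^N$ that agree with $\y$ outside $S$ and have the same inner products as $\y$ with $\one$ and the columns of $\X$. They form a polytope containing $\y$. Each vertex has at most $p+1$ fractional coordinates in $S$, since otherwise those coordinates could be perturbed in two opposite directions within the $p+1$ constraints. By \emph{rounding on $S$} we mean replacing $\y$ by a random vertex with mean $\y$.

Split the subjects into at most $CN^{2/3}$ groups of size at most $\lceil N^{1/3}\rceil$. Starting from $\dd$, round on each group independently, and call the result $\y$. Then
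\[
\Var[\av^\top\y]\le CN^{2/3}\cdot N^{2/3},
\]
and $\y$ has at most $CN^{2/3}$ fractional coordinates. Round once more, on the set of those coordinates. At most $p+1$ fractional coordinates remain, and their sum is an integer. The section of a unit cube on which the coordinate sum is a given integer has only $0/1$ vertices. We can therefore replace the remaining coordinates by random zeros and ones with the same means and the same sum. Call the result $\D$.

Every step preserves the mean and the coordinate sum. Only the last step changes the inner products with the columns of $\X$, each by at most $(p+1)C_X$. Finally, $\|\D-\y\|_1\le CN^{2/3}$, which with the variance bound proves the last claim.
\end{proof}

\paragraph{Part (a).} Draw $\dd$ from the lottery and apply Lemma~\ref{lem:round}. The result satisfies Equation~\ref{eq:design}. It has $|b|\le CN^{-1/2}$ for all $\bbeta\in\cB$, so $\E[\cE^2]\le1+C/N$. It also has $\E|v(\D)-v(\dd)|\le CN^{-1/3}$. By Equation~\ref{eq:BE},
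\[
\big|\Prob(\cE^2>t)-\E[h_t(v(\dd))]\big|\le CN^{-1/3}\qquad(t\in I,\ \bbeta\in\cB).
\]
Apply Equation~\ref{eq:invert} at $t=t_q(\dd)\pm C'N^{-1/3}$, with $C'$ large enough. For every $\bbeta$, the quantile lies between these two values.

\paragraph{Part (b).} Let $\D$ be any design. Put
\[
\delta:=N^{-1/6},\qquad\bDelta:=\X^\top\D/N,\qquad A:=\{\|\bDelta\|_\infty\le\delta^2\}.
\]
If $p=0$, take $A$ to be the sure event. Note that $\E[\bDelta]=\zero$ and $b=N\bbeta^\top\bDelta/s_N$.

\emph{Step 1: allocations outside $A$ almost always give a large error.} Draw $\bbeta$ uniformly from $\cB$, independently of everything else. Fix $t\in I$ and an allocation outside $A$. If $\cB$ is the cube, condition on all coordinates of $\bbeta$ except one with $|\Delta_j|>\delta^2$. Then $b$ has a density bounded by $s_N/(2N\delta^2)\le C\delta$. If $\cB=\{1\}$, then $|b|\ge1/(C\delta)$. In both cases $(b+\sqrt{v(\D)}\xi)^2\le t$ has probability at most $C\delta$.

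On $A$ we use only that shifting a centered normal variable cannot increase the probability of a centered interval. With Equation~\ref{eq:BE}, this gives
\begin{equation}\label{eq:step1}
\sup_{\bbeta\in\cB}\Prob(\cE^2>t)\ \ge\ \E[h_t(v(\D));A]+\Prob(A^c)-C\delta .
\end{equation}

\emph{Step 2: pool those allocations.} Let $A'$ be the intersection of $A$ with an independent event of probability $1-\delta$. Then $\delta\le\Prob(A'^c)\le\Prob(A^c)+\delta$. Define $\bar\D:=\D$ on $A'$ and $\bar\D:=\E[\D\mid A'^c]$ on its complement. This vector lies in $[0,1]^N$, has coordinate sum $\pi N$ and has mean $\pi\one$. Because $\E[\bDelta]=\zero$,
\[
\big\|\E[\bDelta\mid A'^c]\big\|_\infty=\frac{\|\E[\bDelta;A']\|_\infty}{\Prob(A'^c)}\le\delta .
\]
Thus $\|\X^\top\bar\D/N\|_\infty\le\delta$ always.

\emph{Step 3: restore exact balance.} Let $\ev:=\X(\X^\top\X)^{-1}\X^\top\bar\D$ and $\epsilon:=pC_X^2\delta/\pi$. Assumption~\ref{ass:mean} gives $\|\ev\|_\infty\le pC_X^2\delta=\epsilon\pi$. Also $\one^\top\ev=0$ and $\E[\ev]=\zero$. For large $N$ we have $\epsilon<1$, and we set
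\[
\dd:=(1-\epsilon)(\bar\D-\ev)+\epsilon\pi\one .
\]
Its entries lie between $0$ and $1-\epsilon+2\epsilon\pi\le1$. It satisfies $\one^\top\dd=\pi N$, $\X^\top\dd=\zero$ and $\E[\dd]=\pi\one$. So $\dd$ is a lottery, and its definition does not involve the noise.

On $A'$ we have $\|\dd-\D\|_\infty\le C\delta$, and hence $|v(\dd)-v(\D)|\le C\delta$. Elsewhere we use $h_t\le1$. Therefore
\[
\E[h_t(v(\dd))]\le\E[h_t(v(\D));A]+\Prob(A^c)+C\delta .
\]
With Equation~\ref{eq:step1}, this gives $\sup_{\bbeta}\Prob(\cE^2>t)\ge\E[h_t(v(\dd))]-C\delta$ for all $t\in I$. By Equation~\ref{eq:invert}, the right side exceeds $1-q$ at $t=t_q(\dd)-C'\delta$ when $C'$ is large enough. Hence $T_q(\D)\ge t_q(\dd)-C'\delta$. \qed

\subsection{Computing an Optimal Lottery}\label{app:lp}

Take a grid $1/k=v_1<\dots<v_J=k$ with mesh at most $N^{-1/3}$ and $J\le CN^{1/3}$. For $t\in I$, minimize $\sum_j\lambda_jh_t(v_j)$ over $\lambda_j\ge0$ and $\y_j\in\lambda_j\cP$, subject to
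\[
\sum_j\y_j=\pi\one,\qquad(k-1/k)\,\brho^\top(\y_j-\lambda_j\pi\one)\le\lambda_j(v_j-1)\,\brho^\top\one\quad(1\le j\le J).
\]
This is a linear program in $O(N^{4/3})$ variables, and its constraints force $\sum_j\lambda_j=1$.

A feasible point defines the lottery that equals $\y_j/\lambda_j$ with probability $\lambda_j$. Since $h_t$ is increasing, this lottery has $\E[h_t(v(\dd))]$ at most the objective. Conversely, given a lottery, let $A_j$ be the event that $v_j$ is the smallest grid point at or above $v(\dd)$. Then $\lambda_j=\Prob(A_j)$ and $\y_j=\E[\dd;A_j]$ are feasible, with objective at most $\E[h_t(v(\dd))]+CN^{-1/3}$.

Use bisection to locate, within $N^{-1/3}$, the least $t$ at which the minimum is at most $1-q$. By Equation~\ref{eq:invert}, the resulting lottery has value at most $t_q^*+CN^{-1/3}$.

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

By Theorem~\ref{thm:reduction}, we must decide when $t_q^*\to z^2$. The constant lottery shows that $t_q^*\le z^2$. Passing to subsequences, we may assume that $\Lambda_N\to L$.

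Suppose that $L=1$. Every lottery has $v(\dd)\le\Lambda_N$ and $\E[v(\dd)]=1$, so $\E|v(\dd)-1|\le2(\Lambda_N-1)\to0$. Hence $\E[g_z(v(\dd))]\to0$ uniformly over lotteries.

Suppose that $1<L\le K_q$. Then $z>\sqrt3$, and Lemma~\ref{lem:shape} gives $g_z\ge0$ on $(0,L]$. By continuity, $\E[g_z(v(\dd))]\ge-o(1)$ uniformly over lotteries. In both of these cases, Equations~\ref{eq:invert} and \ref{eq:gap} give $t_q^*\to z^2$.

Suppose that $L>K_q$. By Equation~\ref{eq:Fprime} and Lemma~\ref{lem:shape},
\[
F_{z^2}(0,L)=1-q,\qquad\partial_\lambda F_{z^2}(0,L)=g_z(L)<0 .
\]
So some fixed $\lambda\in(0,\pi)$ has $F_{z^2}(\lambda,L)<1-q$. For this $\lambda$, the lottery of Equation~\ref{eq:twopoint} has $\E[h_{z^2}(v(\dd))]\to F_{z^2}(\lambda,L)$. Equation~\ref{eq:invert} gives $\limsup t_q^*<z^2$. This proves the first assertion.

Since $\Lambda_N\le k$, the second assertion follows once we exhibit noise with $\Lambda_N=k$. Take a vertex $\dd$ of $\cP$. It has at most $p+1$ fractional coordinates, and so at least $\pi N-p-1$ coordinates equal to one. Let $Z_i$ be standard normal at those coordinates and zero elsewhere. Assumption~\ref{ass:noise} holds for large $N$, and $v(\dd)=k$ by Equation~\ref{eq:v}. \qed

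\subsection{Proof of Corollary~\ref{cor:types}}\label{app:types}

In each model, $\mu_i=m(\eta_i)$ and $\rho_i=r(\eta_i)$ for smooth functions with $m'>0$ and $r>0$. Fourth moments are bounded on bounded sets of predictors. So Assumptions~\ref{ass:noise} and \ref{ass:mean} hold with $\X=\bmu-\bar\mu\one$.

For a continuous response, $r$ is constant. For a count, both $m$ and $r$ are multiples of $e^\eta$. In each case $\brho$ lies in the span of $\one$ and $\X$, so $\Lambda_N=1$. This proves (a).

For (b), it suffices by Theorem~\ref{thm:threshold} to make $\liminf\Lambda_N$ arbitrarily close to $k$. By Equation~\ref{eq:v}, we need a vector in $\cP$ that equals one on a group carrying nearly all the variance. Below, $M$ is a large constant.

For incidence and proportion responses, use three groups with predictors $0,M,-M$ and sizes $N_0,N_+,N_-$. Give them fixed positive limiting proportions, with $N_0\le\pi\min\{N_+,N_-\}$. Choose $\omega\in(0,1)$ with $m(0)=\omega m(M)+(1-\omega)m(-M)$. Let $\dd$ take the values
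\[
1,\qquad\pi-\omega(1-\pi)\frac{N_0}{N_+},\qquad\pi-(1-\omega)(1-\pi)\frac{N_0}{N_-}
\]
on the three groups. Then $\dd\in\cP$. As $M\to\infty$ we have $r(\pm M)\to0$, so the first group's share of the variance tends to one.

For survival, $\rho_i$ is a fixed multiple of $\mu_i^2$. Use three groups with $\mu_i=1,2,M$. Let the third have size $N_3=\lfloor NM^{-3/2}\rfloor$, and split the rest as evenly as possible into sizes $N_1,N_2$. Put $s:=(1-\pi)N_3$ and let $\dd$ take the values
\[
\pi+\frac{s(M-2)}{N_1},\qquad\pi-\frac{s(M-1)}{N_2},\qquad1 .
\]
Then $\dd-\pi\one$ is orthogonal to $\one$ and $\bmu$. The first two values are $\pi+O(M^{-1/2})$, so $\dd\in\cP$ for large $M$. The third group's limiting share of the variance is $1-O(M^{-1/2})$. \qed

\subsection{Proof of Theorem~\ref{thm:gain}}\label{app:gain}

Fix $L\in[1,k]$, put $t:=\theta(L)$, and let $\lambda_*$ attain this minimum. Suppose that $\lambda_*<\pi$ or $L=k$. We claim that
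\begin{equation}\label{eq:claim}
\E[h_t(V)]\ge1-q\quad\text{for every random }V\in[1/k,L]\text{ with }\E[V]=1 .
\end{equation}
If $L=1$, then $V=1$ and $t=z^2$, so the claim holds. For $L>1$, it suffices to find an affine function $\ell$ with $\ell\le h_t$ on $[1/k,L]$ and $\ell(1)=1-q$.

Since $F_t$ decreases in $t$, we have $F_t(\lambda,L)\ge1-q$ for all $\lambda\in[0,\pi]$, with equality at $\lambda_*$. So $\lambda_*$ minimizes $F_t(\cdot,L)$. Let $v_-$ and $u$ be as in Equation~\ref{eq:Fprime}, evaluated at $\lambda_*$.

If $\lambda_*<\pi$, the derivative $g_u(L/v_-)$ is nonnegative, and it is zero if $\lambda_*>0$. Since $L/v_->1$, Lemma~\ref{lem:shape} gives $u>\sqrt3$ and $L/v_-\le K(u)$. Let $\ell$ be the tangent to $h_t$ at $v_-$. Then $h_t(v)-\ell(v)=g_u(v/v_-)\ge0$ on $(0,L]$. Equality holds at $v_-$, and also at $L$ if $\lambda_*>0$. Hence $\ell(1)=F_t(\lambda_*,L)=1-q$.

If $\lambda_*=\pi$ and $L=k$, then $v_-=1/k$. Let $\ell$ be the chord of $h_t$ between $1/k$ and $k$, so that $\ell(1)=F_t(\pi,k)=1-q$. The derivative in Equation~\ref{eq:Fprime} is now nonpositive. This says that $h_t-\ell$ has a nonnegative derivative at $1/k$, where it vanishes. So $h_t-\ell\ge0$ on the initial, possibly empty, part of $[1/k,k]$ where it is convex. On the remaining part it is concave with nonnegative values at both ends. This proves Equation~\ref{eq:claim}.

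\paragraph{Part (a).} Equation~\ref{eq:twopoint} gives $t_q^*\le\theta(\Lambda_N)$. Under either stated condition, Equation~\ref{eq:claim} with $L=\Lambda_N$ and $V=v(\dd)$ gives the reverse inequality.

\paragraph{Part (b).} Equation~\ref{eq:claim} with $L=k$ applies to every lottery, whatever the variances. Hence $t_q^*\ge\theta(k)$. Equality holds for the Gaussian noise constructed in Section~\ref{app:threshold}, which has $\Lambda_N=k$. Now apply Theorem~\ref{thm:reduction}.

\paragraph{Part (c).} We have $z^2/k\le\theta(k)\le z^2$, and Theorem~\ref{thm:threshold} identifies the case $\theta(k)=z^2$. Also $F_t(\pi,k)\le\pi+h_t(1/k)$. When $\pi<1-q$, this gives
\[
z^2\le k\,\theta(k)\le\Big[\Phi^{-1}\Big(\frac{1+q+\pi}{2}\Big)\Big]^2 .
\]
The right side tends to $z^2$ as $k\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:admissible}}\label{app:admissible}

\paragraph{The case $q<q_0$.} The vectors $\pi\one\pm\epsilon\av$ lie in $\cP$, since $\epsilon\le\pi$. Their conditional variances are $1\pm y$, where
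\[
y=(k-1/k)\,\epsilon\,\frac{\av^\top\brho}{\one^\top\brho},\qquad|y|\le1-z^2/3 .
\]
The function $g_z$ is strictly concave on $[z^2/3,\infty)$, with $g_z(1)=g_z'(1)=0$. Hence $g_z(1\pm y)\le0$, and these values are bounded away from zero if $|y|$ is. Equations~\ref{eq:invert} and \ref{eq:gap} and Theorem~\ref{thm:reduction}(a) give both claims about the design.

To see that a strict gain occurs, let $\av$ be a vertex of the polytope of permitted vectors. All but at most $p+1$ of its coordinates are $\pm1$. Gaussian noise with $\brho=2\cdot\one+\av$ then has $\av^\top\brho\ge N-p-1$. So these designs dominate fine blocking.

\paragraph{The case $q\ge q_0$.} Put $\psi(y):=g_z(1+y)+g_z(1-y)$. There is $y_0\in(0,1)$ such that
\begin{equation}\label{eq:psi}
\psi(y)>0\quad\text{for }0<|y|\le y_0 .
\end{equation}
For $z>\sqrt3$ this follows from $g_z''(1)>0$. For $z=\sqrt3$, the derivative $h_3'(v)$ is a positive multiple of $e^{f(v)}$, where $f(v)=-\frac32(\log v+1/v)$. Here $f'(1)=0$ and $f'''(1)=6$. Hence $g_z''(1)=0$ and $g_z''''(1)=6h_3'(1)>0$. The odd terms of the Taylor expansion cancel in $\psi$, and Equation~\ref{eq:psi} follows.

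Take a sequence of designs with $\limsup T_q(\D)\le z^2$ for all noise. Let $\dd$ be the lotteries given by Theorem~\ref{thm:reduction}(b), which do not depend on the noise. Fix any noise satisfying Assumption~\ref{ass:noise}, with variances $\brho$, and put $R:=v(\dd)-1$. Consider Gaussian noise with each of the two variance vectors
\[
\brho^\pm:=\one\pm\zeta\,(\brho/\bar\rho-\one).
\]
We choose the constant $\zeta>0$ so small that all entries lie in $[1/2,3/2]$ and $\zeta k\le y_0$. By Equation~\ref{eq:v}, the conditional variances of $\dd$ under these two noises are $1\pm\zeta R$.

Apply the hypothesis to both noises. Theorem~\ref{thm:reduction}(b) and Equations~\ref{eq:invert} and \ref{eq:gap} give
\[
\limsup\E[g_z(1+\zeta R)]\le0,\qquad\limsup\E[g_z(1-\zeta R)]\le0 .
\]
Adding these gives $\limsup\E[\psi(\zeta R)]\le0$. Since $|\zeta R|\le y_0$, Equation~\ref{eq:psi} forces $R\to0$ in probability. Under the original noise, therefore, $t_q(\dd)\to z^2$, and Theorem~\ref{thm:reduction}(b) gives $\liminf T_q(\D)\ge z^2$. The noise was arbitrary, so the sequence does not dominate fine blocking. \qed

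\subsection{Proof of Corollary~\ref{cor:pm}}\label{app:pm}

Put $\tilde s_N^2:=\frac12\sum_i(\rho_{T,i}+\rho_{C,i})$, which is of exact order $N$. When $\pi=1/2$,
\[
\frac{N(\hat\tau-\E[\tau])}{2\tilde s_N}=\frac{\bbeta^\top\X^\top\D}{\tilde s_N}+\frac1{\tilde s_N}\sum_i\big[D_iZ_{T,i}-(1-D_i)Z_{C,i}\big].
\]
Given $\D$, the last term is a sum of independent centered variables with variance $\tilde v(\D)$. The function $\tilde v$ is affine with coefficients $O(1/N)$, and $\tilde v(\one/2)=1$. It maps $[0,1]^N$ into $[1/\kappa,\kappa]$ for some constant $\kappa$, because the variances are bounded above and below. In particular, Equation~\ref{eq:BE} holds with $\tilde s_N$ and $\tilde v$.

These are the only properties of $s_N$ and $v$ used for the limiting distribution in Section~\ref{app:approx}, for Theorem~\ref{thm:reduction}, and for the first assertion of Theorem~\ref{thm:threshold}. Those arguments apply with $[1/\kappa,\kappa]$ in place of $[1/k,k]$ and prove the first claim.

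We always have $\tilde\Lambda_N\le2$, so $K_q\ge2$ is sufficient for the second claim. For necessity, take a vertex $\dd$ of $\cP$ and a constant $\epsilon>0$. Use Gaussian noise with $(\rho_{T,i},\rho_{C,i})=(1,\epsilon)$ where $d_i=1$, and $(\epsilon,1)$ elsewhere. At most $p+1$ coordinates of $\dd$ are fractional, so $\tilde v(\dd)\to2/(1+\epsilon)$. If $K_q<2$, this limit exceeds $K_q$ for small $\epsilon$. \qed

\end{document}
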